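\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{{\mathbf{R}}}
\newcommand{\E}{{\mathbf{E}}_{\mu}}
\newcommand{\F}{{\mathcal{F}}}

\begin{document}

\title{Extremal deviations from the mean by exchanging two sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Dzindzalieta's theorem on the quantity
$$
D(x)=\sup_{f\in\F}\mu\{f-\E f\geq x\},\qquad x\in\R,
$$
where $\F$ consists of the integrable $1$-Lipschitz functions on a probability metric space. Suppose that the space is isoperimetric: for each $t\in[0,1]$, among the sets of measure at least $t$ there is one that minimizes the measures of all enlargements at once. The theorem says that the supremum, when positive, is attained by minus the distance to such a set, and that this set has measure $D(x)$. The proof rests on the fact that two distant sets can exchange roles. It needs no preliminary reduction to distance functions, no compactness and no separability. We also show that on an isoperimetric space every Lipschitz function is integrable.
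\end{abstract}

\section{Introduction}

Let $(V,d)$ be a metric space with a Borel probability measure $\mu$, and write $\F$ for the set of integrable $1$-Lipschitz functions $f:V\to\R$. All sets below are Borel. It is classical (see \cite{Led}) that the deviations of such functions from a median are governed by the enlargements $A^h=\{u: d(A,u)\leq h\}$. Call $A$ \emph{extremal at level} $t\in[0,1]$ if $\mu(A)\geq t$ and
\begin{equation}\label{ext}
\mu(A^h)\leq\mu(B^h)\qquad\text{for all $h\geq0$ and all $B$ with $\mu(B)\geq t$.}
\end{equation}
As in \cite{BS,Dz}, the space is \emph{isoperimetric} if every level has an extremal set.

Dzindzalieta \cite{Dz} found that the same sets solve the problem for the mean, which asks for
\begin{equation}\label{D}
D(x)=\sup_{f\in\F}\mu\{f-\E f\geq x\},\qquad x\in\R.
\end{equation}
The Gaussian case is due to Bobkov \cite{Bob}. The argument of \cite{Dz} (our comments refer to the arXiv version) first reduces \eqref{D} to functions $-d(A,\cdot)$ and then compares their means by integrating \eqref{ext}. Finally it restricts attention to functions whose zero set has measure exactly $D(x)$. This last step takes for granted that the supremum is attained. Attainment is obvious on a finite space. On an infinite space the usual way to obtain it is a compactness argument, which calls for separability.

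In this note both the reduction and the compactness argument are avoided. The comparison with an arbitrary $f$ takes one line, \eqref{mean} below, and attainment follows by applying one implication, \eqref{swap}, twice.

\bigskip

We begin by rewriting \eqref{ext} for a pair of sets. On an isoperimetric space, choose any extremal set $A_s$ at each level $s$, and put
$$
G_s(h)=\mu\{d(A_s,\cdot)\geq h\},\qquad 0<s\leq1,\quad h>0.
$$
Two sets $B,C$ are \emph{$h$ apart} if $d(u,v)\geq h$ for all $u\in B$ and $v\in C$.

\begin{lemma}\label{pair}
On an isoperimetric space, for $s,c\in(0,1]$ and $h>0$,
\begin{align}
\mu(B)\geq s\ \text{and $B,C$ are $h$ apart}\quad&\Longrightarrow\quad \mu(C)\leq G_s(h),\label{two}\\
c\leq G_s(h)\quad&\Longrightarrow\quad s\leq G_c(h).\label{swap}
\end{align}
\end{lemma}

\begin{proof}
For $0\leq r<h$ the set $C$ misses $B^r$, so $\mu(C)\leq1-\mu(B^r)\leq1-\mu(A_s^r)$. Letting $r\uparrow h$ gives \eqref{two}. For \eqref{swap}, apply \eqref{two} at level $c$ to $B=\{d(A_s,\cdot)\geq h\}$ and $C=A_s$.
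\end{proof}

By \eqref{two}, $G_s(h)$ is nonincreasing in $s$. Also $\int_0^\infty G_s(h)\,dh=\E d(A_s,\cdot)$ is finite. Integrability of distance functions is part of the setting of \cite{Dz}, and Proposition~\ref{moment} below, which uses only \eqref{two}, shows that it need not be assumed.

Here is the main theorem of \cite{Dz}.

\begin{theorem}\label{main}
Let $(V,d,\mu)$ be isoperimetric, let $x\in\R$, and let $A_{\rm opt}$ be any extremal set at level $D(x)$. Then $\mu(A_{\rm opt})=D(x)$. If $D(x)>0$, then
$$
D(x)=\mu\{f^{\ast}-\E f^{\ast}\geq x\}\qquad\text{for}\quad f^{\ast}=-d(A_{\rm opt},\cdot).
$$
If $D(x)=0$, the same equality holds with $f^\ast=-d(A_s,\cdot)$ for every $s\in(0,1]$.
\end{theorem}

The case $D(x)=0$ is trivial. It is worded separately because the only extremal set at level $0$ is the empty set, which has no finite distance function.

\begin{proof}
Let $t=D(x)>0$ and $A_t=A_{\rm opt}$. For $0<s<t$ there is $f\in\F$ with $\E f=0$ and $\mu\{f\geq x\}\geq s$. The sets $\{f\geq x\}$ and $\{f\leq x-h\}$ are $h$ apart, so \eqref{two} gives
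\begin{equation}\label{mean}
x=\E(x-f)\leq\int_0^\infty\mu\{f\leq x-h\}\,dh\leq\int_0^\infty G_s(h)\,dh .
\end{equation}

Fix $h>0$ and let $c=\lim_{s\uparrow t}G_s(h)=\inf_{s<t}G_s(h)$. Then $c\leq G_t(h)$. Indeed, if $c>0$, then \eqref{swap} gives $s\leq G_c(h)$ for all $s<t$. Hence $t\leq G_c(h)$, and \eqref{swap} turns this into $c\leq G_t(h)$.

Letting $s\uparrow t$ in \eqref{mean}, with $G_{t/2}$ as an integrable majorant, we get
$$
x\leq\int_0^\infty G_t(h)\,dh=-\E f^\ast .
$$
Since $f^\ast$ vanishes on $A_t$, it follows that
\[
t\leq\mu(A_t)\leq\mu\{f^\ast-\E f^\ast\geq x\}\leq D(x)=t.\qedhere
\]
\end{proof}

The idea of integrating the isoperimetric inequality over $h$ is taken from \cite{Dz}. Stating isoperimetry for two distant sets is an old device; see Frankl and F\"uredi \cite{FF} for the cube, and Gromov's separation distance \cite[Chapter~$3\frac12$]{Gr} in general. The closest relative of our passage to the limit is the left continuity of the separation distance, proved by Ozawa and Shioya \cite[Lemma~4.1]{OS}. Their lemma covers all complete separable spaces, and its proof uses inner regularity, Hausdorff limits of compact sets and a diagonal argument. On an isoperimetric space the extremal set at the second level $c$ does the work of all three.

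\section{Isoperimetric spaces: integrability and corollaries}

We first justify the integrability used above, and then specialize Theorem~\ref{main} to the standard examples. In these examples integrability is evident, so the next proposition matters only for the abstract statement.

\begin{proposition}\label{moment}
On an isoperimetric space every Lipschitz function is integrable.
\end{proposition}

\begin{proof}
It suffices to treat $\rho=d(o,\cdot)$ for one point $o$, and we may suppose that $\mu\{\rho\geq r\}>0$ for all $r$. Choose $m>0$ so that $K=\{\rho\leq m\}$ has measure greater than $\frac12$. For $r>m$ put
$$
T=\{\rho\geq r\},\qquad s=\mu(T)\in(0,\tfrac12),\qquad a=d(A_s,o).
$$
Note that $|d(A_s,\cdot)-a|\leq\rho$. By \eqref{two} with $B=T$ and $C=K$, the set $\{d(A_s,\cdot)\geq r-m\}$ has measure greater than $\frac12$. It therefore meets $K$, which gives $a\geq r-2m$. By \eqref{two} with $B=K$, and because $\mu(T)\leq\mu(A_s)$,
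$$
\mu\{\rho\geq a+r+m\}\leq G_s(a+r)\leq\mu(T\setminus A_s)\leq\mu(A_s\setminus T)\leq\mu\{a\leq\rho<r\}.
$$
The left side is positive, so $a<r$. Consequently
$$
\mu\{\rho\geq2r+m\}\leq\mu\{r-2m\leq\rho<r\}\qquad\text{for all } r>m.
$$
By Fubini's theorem the integral of the right side over $r$ is at most $2m$. Hence $\E\rho<\infty$.
\end{proof}

If $\E d(A_s,\cdot)\geq x$, then the function $-d(A_s,\cdot)$ shows that $D(x)\geq s$. The proof of Theorem~\ref{main} shows that $s=D(x)$, when positive, satisfies this condition. So on every isoperimetric space
\begin{equation}\label{formula}
D(x)=\max\{s\in(0,1]:\ \E d(A_s,\cdot)\geq x\},
\end{equation}
with $\max\emptyset=0$. The corollaries below are cases treated in \cite{Dz}, written out by means of \eqref{formula}.

Consider first the sphere $S^{n-1}$, $n\geq2$, with geodesic distance and uniform probability measure. By the theorem of L\'evy \cite{Lev} and Schmidt \cite{Sch}, a cap of measure $s$ is extremal at level $s$. Write $v(r)$ for the measure of a cap of radius $r$. The mean distance to this cap is $\int_r^\pi(1-v(\theta))\,d\theta$, which decreases strictly from $\pi/2$ to $0$ on $[0,\pi]$.

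\begin{corollary}
On $S^{n-1}$, $n\geq 2$, for $0<x<\pi/2$ we have $D(x)=v(r)$, where $r\in(0,\pi)$ is determined by $\int_r^\pi(1-v(\theta))\,d\theta=x$.
\end{corollary}

Aubrun, Jenkinson and Szarek \cite[Section~3.1]{AJS} reach the same extremal functions on the sphere by rearrangement, and derive subgaussian bounds from them.

Next take $\{0,1\}^n$ with Hamming distance and uniform measure. The simplicial order lists points by increasing number of ones; in a tie, the point with a one in the first differing coordinate comes first. By Harper's theorem \cite{Har}, the set $I_k$ of the first $k$ points is extremal at all levels in $((k-1)2^{-n},k2^{-n}]$.

\begin{corollary}
On the discrete cube, for $x\in\R$,
$$
D(x)=2^{-n}\max\{k\in\{1,\dots,2^n\}:\ \E d(I_k,\cdot)\geq x\}.
$$
\end{corollary}

Finally, for the standard Gaussian measure on Euclidean $\R^n$, a half-space of measure $s$ is extremal at level $s$, by the theorem of Sudakov and Tsirel'son \cite{ST} and Borell \cite{Bor}. Let $\Phi$ be the standard normal distribution function. The half-space $\{u_1\leq a\}$ has measure $\Phi(a)$, and the mean distance to it is $\int_a^\infty(1-\Phi(y))\,dy$. This gives Bobkov's result \cite{Bob}.

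\begin{corollary}
On Gaussian space, for $x>0$ we have $D(x)=\Phi(a)$, where $a\in\R$ is determined by $\int_a^\infty(1-\Phi(y))\,dy=x$.
\end{corollary}

\end{document}
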